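# Nearly Linear Regret Lower Bounds for Regenerative Particle Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regenerative particle Thompson sampling (RPTS) replaces the light particles of particle Thompson sampling (PTS) by draws from a fitted Gaussian. Zhou, Hajek, Choi and Walid introduced it and found that it improved on PTS throughout their experiments. This paper shows that the improvement does not extend to a general guarantee on expected regret. Consider $N$ particles, horizon $T$, the recommended hyperparameters, and projection of new particles onto the parameter space. With uniform initial particles, RPTS has expected regret at least $cT/(\ln NT)^C$ on every two-arm exponential bandit with distinct means in $(0,1]$. In contrast, PTS with $N\ge T^5$ has Bayesian regret $O(\sqrt{T\ln T})$ under the uniform prior. For a Bernoulli arm with mean in $(1/2,1)$ and a known arm paying $1/2$, RPTS with uniform initial particles has expected regret $T^{1-o(1)}$ for every choice of $N$, while PTS has bounded expected regret with $O(\ln T)$ particles. In a third, noiseless example, RPTS has linear regret almost surely even though the true parameter is one of its particles.

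## 1 Introduction

In a bandit problem, a player must learn which action is best while paying for every inferior action it tries. *Thompson sampling* (TS) [10] draws a parameter from the posterior distribution and plays the best action for that parameter. *Particle Thompson sampling* (PTS) does the same with a prior supported on $N$ fixed points, which makes the posterior easy to maintain.

Zhou, Hajek, Choi and Walid [12] showed, under sample-path assumptions, that the poorly fitting particles of PTS lose their weight. They proposed *regenerative particle Thompson sampling* (RPTS), which repeatedly replaces such particles by new ones near the heavy particles. RPTS outperformed PTS across their benchmarks, and they left theoretical guarantees for regeneration as future work.

One might hope to prove that RPTS is never much worse than PTS, or that it approaches the regret of TS when $N$ is large. Both statements are false. The contributions of this paper are the following, all for the hyperparameters recommended in [12].

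- We consider two unknown arms with exponential rewards and uniform initial particles. RPTS commits to either given arm for $T$ steps, after at most four plays of the other, with probability at least $c(\ln NT)^{-C}$. With $N=T^5$ and the uniform prior, regeneration raises the Bayesian regret from $O(\sqrt{T\ln T})$ to $T^{1-o(1)}$.
- We consider a Bernoulli arm with mean in $(1/2,1)$, a known arm paying $1/2$, and uniform initial particles. The expected regret of RPTS is at least $cT\exp(-C\sqrt{\ln\min\{N,T\}})$. Hence no number of particles gives regret $O(T^\beta)$ with $\beta<1$. PTS attains bounded expected regret with $O(\ln T)$ particles.
- We give a noiseless problem in which the true parameter and an indistinguishable twin are initial particles. For $N\ge125$, RPTS almost surely has linear regret, with slope bounded below independently of $N$.

Section 2 reviews related work, and Section 3 defines the problems and algorithms. Sections 4 and 5 state the results for exponential and Bernoulli rewards. Section 6 discusses their limits. The proofs are in the appendices.

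## 2 Related Work

Exact TS with the Jeffreys prior has logarithmic regret for one-parameter exponential families [6]. For finite priors that contain the true parameter, [4] gives high-probability logarithmic bounds.

The long-run weights of a finite set that omits the true parameter are studied in [12] and, more recently, by Dai, Chen and Qian [3]. These analyses keep the particles fixed. We know of no earlier regret lower bound for RPTS.

Several variants of TS are known to fail. Phan, Abbasi-Yadkori and Domke [8] construct approximate posteriors with small divergence error and linear regret. Honda and Takemura [5] prove polynomial expected regret for Gaussian TS under certain priors. We borrow their strategy of weighing the probability of an unlucky start against the time for which it suppresses exploration, and their use of a known second arm.

The closest recent work is by Vashishtha and Maillard [11], on the Laplace approximation with a known second arm. They obtain linear regret from a spurious local mode. For a concave log-likelihood, they show that $n$ unlucky observations can stop exploration for $e^{cn}$ steps. The likelihoods in our first two results have no spurious modes, and the stalls are much longer. In the Bernoulli problem, $O(n)$ observations stop exploration for $e^{cn^2}$ steps. In the exponential problem, a bounded number of small rewards suffices, although both arms are unknown and informative.

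Premature collapse of a repeatedly fitted Gaussian is well known for estimation-of-distribution algorithms [2]. Our first result uses a collapse of this kind. RPTS also retains old particles, which can restart exploration, so the proof must remove them at a cost that depends only weakly on $N$.

## 3 Setup and Preliminaries

### 3.1 Stochastic bandit problems

There are two arms, a parameter space $\Theta\subset\mathbb R^K$, and an unknown $\theta^*\in\Theta$. At step $t$ the player chooses an arm $A_t$ and observes its reward $Y_t$. The cumulative regret $\mathrm{Reg}_T$ is the sum over $t\le T$ of the best mean reward minus the mean reward of $A_t$. A parameter *recommends* the arm with the larger mean under it.

**Example 1 (Exponential bandit).** Let $\Theta=[0,1]^2$. The reward of arm $a$ is exponential with mean $\theta_a$. Its likelihood at $y>0$ is $\ell(y,\theta_a)$, where
$$\ell(y,x)=x^{-1}e^{-y/x},\qquad \ell(y,0)=0.$$
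Exponential observations also appear in the network slicing model of [12], with a different reward function.

**Example 2 (Bernoulli bandit with a known arm).** Let $\Theta=[0,1]$. The *risky* arm gives a Bernoulli reward with mean $\theta$. The *safe* arm always pays $1/2$.

**Example 3 (Symmetric Bernoulli bandit).** This is Example 2 with $\Theta=[-1,1]$ and risky mean $p(\theta)=\sin^2(\pi\theta)$.

### 3.2 PTS and RPTS

Both algorithms start with $N$ particles of equal weight. Unless stated otherwise, these are independent and uniform on $\Theta$, and expectations include their randomness. Write $f,\eta,\omega$ for the hyperparameters $f_{del},w_{inact},w_{new}$ of [12], and let $m=\lceil fN\rceil$. A step of RPTS [12, Algorithm 3] is as follows.

1. Draw a particle according to the weights $w$ and play the arm it recommends.
2. Multiply each weight by the likelihood of the observation, and normalize.
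3. If the $m$ lightest particles have total weight at most $\eta$, *regenerate*:
   - Compute the weighted mean $\mu$ and covariance $\Sigma$ of all particles, and put $s^2=\operatorname{tr}(\Sigma)/K$.
   - Replace the $m$ lightest particles by independent $\mathcal N(\mu,s^2I_K)$ samples, each projected to the nearest point of $\Theta$.
   - Give each new particle weight $\omega/m$, and normalize.

PTS omits item 3. Ties may be broken arbitrarily. Any convention may be used if all weights vanish, since this does not happen on the events we construct.

The *recommended* hyperparameters are $(f,\eta,\omega)=(0.8,0.001,0.01)$. More generally, call the hyperparameters *admissible* if $2/3<f<1$, $0<\omega<1$ and $0<\eta\le\omega/5$.

Particles created together, including the initial ones, form a *generation*. We call unnormalized weights *masses*. If the total mass just before deletion is $Z$, then each new particle receives mass $\omega Z/m$. We use three elementary facts.

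- **(F1)** A regeneration occurs if, after the update, some set of at most $N-m$ particles has weight at least $1-\eta$.
- **(F2)** A deleted particle has weight at most $1/(N-m+1)\le1/((1-f)N)$. At a regeneration, a particle strictly lighter than $N-m$ others is deleted.
- **(F3)** If sets $B,B'$ are at distance at least $d>0$, then $\operatorname{tr}\Sigma\ge w(B)w(B')d^2$.

## 4 RPTS with Exponential Rewards

**Proposition 1 (Commitment to either arm).** *Run RPTS on Example 1 with admissible hyperparameters, and fix $\delta\in(0,1]$. There are constants $c,C>0$, depending only on $\delta$ and the hyperparameters, such that for all $\theta^*\in[\delta,1]^2$, $N\ge2$, $T\ge3$ and $a\in\{1,2\}$,*
$$\Pr\{A_t=a\text{ for all but at most four }t\le T\}\ge\frac{c}{(\ln NT)^C}.$$
*In particular,*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c\,|\theta_1^*-\theta_2^*|\,(T-4)}{(\ln NT)^C}.$$

For distinct means, the regret is therefore $T^{1-o(1)}$ whenever $\ln N=T^{o(1)}$. For polynomially many particles, it is within a polylogarithmic factor of the largest possible regret.

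The mechanism is as follows. At most seven small rewards make coordinate $a$ small in every particle. The next ordinary reward from arm $a$ is then an extreme outlier for all of them. Almost all the weight moves to the particle with the largest coordinate $a$, and RPTS fills the population with near copies of it. Later rewards show that these copies fit badly, but cannot distinguish among them. The regeneration condition therefore remains false.

Static particles do much better on this problem.

**Proposition 2.** *In Example 1, let $\theta^*$ be uniform on $[0,1]^2$ and independent of the particles. If $T\ge3$ and $N\ge T^5$, then PTS satisfies $\mathbb E\,\mathrm{Reg}_T\le C\sqrt{T\ln T}$ for an absolute constant $C$.*

For comparison, integrate Proposition 1 over $\theta^*\in[1/2,1]^2$. With the same prior and $N=T^5$, RPTS has Bayesian regret at least $cT/(\ln T)^C$ for $T\ge5$. Both propositions are proved in Appendix A.

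## 5 RPTS with Bernoulli Rewards

### 5.1 Too little exploration

Proposition 1 uses continuous observations and weakens for extremely large $N$. The next bound has neither restriction.

**Proposition 3 (A bound for every number of particles).** *Run RPTS on Example 2 with the recommended hyperparameters and $\theta^*\in(1/2,1)$. There are $c,C>0$, depending only on $\theta^*$, such that for all $N,T\ge2$,*
$$\mathbb E\,\mathrm{Reg}_T\ge cT\exp\left(-C\sqrt{\ln\min\{N,T\}}\right).$$

**Proposition 4.** *On the same problem, with $\Delta=\theta^*-1/2$, PTS satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le14\Delta^{-2}+\Delta Te^{-N\Delta/24}.$$

Thus PTS has bounded expected regret once $N\ge24\Delta^{-1}\ln T$, while RPTS has expected regret $T^{1-o(1)}$ even with the best $N$. To bring the long-run expected average regret below a small $\beta$, PTS needs only $O(\ln(1/\beta))$ particles. RPTS needs at least $\exp(c\ln^2(1/\beta))$.

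The cause is a mismatch of tails. After $n$ failures, the exact posterior has standard deviation of order $1/n$ and gives weight $2^{-n-1}$ to $[1/2,1]$. A Gaussian with the same mean and variance gives this interval weight $e^{-\Theta(n^2)}$. Appendix B shows that $O(n)$ observations can make RPTS discard its old tail and keep only such a Gaussian tail.

### 5.2 Too much exploration

The preceding lower bounds come from rare events. Regeneration can also fail with probability one.

**Proposition 5.** *In Example 3, let $\theta^*=1/2$. Start from any $N\ge125$ distinct particles that include $1/2$ and $-1/2$. Then PTS has $\mathbb E\,\mathrm{Reg}_T\le N/2$ for all $T$. With the recommended hyperparameters, RPTS satisfies*
$$\liminf_{T\to\infty}\mathrm{Reg}_T/T\ge c\quad\text{almost surely},$$
*where $c>0$ is an absolute constant.*

Here two particles fit perfectly, and both recommend the optimal arm. Their separation keeps the variance large, so RPTS keeps creating and testing bad particles between them. The proof is in Appendix C.

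## 6 Conclusions and Future Work

With its recommended hyperparameters, RPTS admits no general expected regret bound $O(T^\beta)$ with $\beta<1$, however the number of particles is chosen. On the same instance and with the same initial particles, regeneration can turn bounded expected regret into nearly linear expected regret.

The constants in Propositions 1 and 3 are poor, so these results do not conflict with the finite simulations in [12]. They also do not cover Bernoulli bandits with all arms unknown, per-block particles, or rejection in place of projection. The first of these is the most natural remaining case. Another direction is to modify the algorithm. The proofs suggest using heavier-tailed proposals and a regeneration condition that detects when all particles fit badly.

## Appendix A. Proofs of Proposition 1 and Proposition 2

By symmetry, take $a=2$. Write a particle as $\theta=(u,v)$, and put $L=\ln NT$. The event in Proposition 1 shrinks as $T$ grows. After adjusting its constant $c$, we may therefore assume that $T$ exceeds a threshold depending on $\delta$ and the hyperparameters.

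Below, $c$ and $C$ denote positive constants that depend only on the hyperparameters and may change between occurrences. Terms $o(1)$ tend to zero as $T\to\infty$, uniformly in $N$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Lemmas 6 and 7 assume $N\ge N_0$, where $N_0$ depends only on the hyperparameters. We require $N-m\ge\max\{4,(1-f)N/2\}$ for $N\ge N_0$, and enlarge $N_0$ once in Lemma 7. The constants in Lemma 6 do not depend on this enlargement.

### A.1 Concentrating the weight

Let $\epsilon=L^{-4}$ if $N\ge L^{72}$, and $\epsilon=L^{-20}$ otherwise. Put $\kappa=\epsilon^{16}$ and
$$B_1=[\epsilon,2\epsilon]\times[\kappa,2\kappa],\qquad B_2=[3\epsilon,4\epsilon]\times[\kappa,2\kappa],\qquad B_3=[\epsilon,2\epsilon]\times[3\epsilon,4\epsilon].$$
Particles in $B_1$ recommend arm 1, and particles in $B_3$ recommend arm 2. Call a particle *low* if $0<v\le\epsilon^8$.

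For $h\in\{\epsilon,\kappa\}$, a *$(b,h)$-step* is a step at which arm $b$ is played and $Y\in[h,2h]$. Given that arm $b$ is played, this has probability at least $h/2$. At such a step we multiply the mass of $\theta$ by $h\ell(Y,\theta_b)$. With $g(r)=\min\{1,1/r\}$,
$$h\ell(Y,x)\le g(x/h)\quad(x>0),\qquad h\ell(Y,x)\ge e^{-2}/4\quad(h\le x\le4h).\tag{1}$$
Initial masses are one.

**Lemma 6.** *With probability at least $L^{-C}$, there is a regeneration within the first six steps, preceded by at most four plays of arm 1, at which the following hold just before deletion.*

*(a) In each of $B_1$ and $B_2$, the particles that will survive have total weight at least $c$.*

*(b) $\sum_iw_i\|\theta^{(i)}\|^2\le C\epsilon^2$.*

*(c) Every particle with $v>\epsilon$ has weight less than $\omega/m$.*

*(d) At most $2+6N\epsilon^4$ particles are low.*

*Proof.* **Case $N<L^{72}$.** Here $N\le\epsilon^{-4}$. Require that particle $j$ lies in $B_j$ for $j=1,2,3$, that all other particles have $v>\epsilon^8$, and that the first step is a $(2,\kappa)$-step. Particle 3 is drawn with probability $1/N$, so this event has probability at least $\epsilon^C$.

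By (1), particles 1 and 2 then have mass at least $c$. Each other particle has mass at most $\epsilon^8$, and their total mass is at most $\epsilon^4$. A regeneration occurs by (F1), and (a)–(d) follow.

**Case $N\ge L^{72}$.** Put $q=N\epsilon\kappa\ge1/\epsilon$ and $\Lambda=\ln(1/\epsilon)$. By the Chebyshev and Markov inequalities, the initial particles have the following properties with probability at least $1/2$. Each $B_j$ contains at least half its expected number of particles, at most $N\epsilon^4$ particles are low, and
$$\sum_i g(v_i/\kappa)\le CN\kappa\Lambda,\qquad \sum_i\Big(1+\frac{u_i^2}{\epsilon^2}\Big)g(u_i/\epsilon)^4g(v_i/\kappa)^2\le Cq.\tag{2}$$
The second bound uses the integrability of $(1+r^2)g(r)^4$ and $g(r)^2$ on $(0,\infty)$.

Now require that steps 1 and 6 are $(2,\kappa)$-steps, and that steps 2 through 5 are $(1,\epsilon)$-steps. Require also that each generation born at steps 1 through 5 contains at most $m\epsilon^4$ low particles. We bound the probability of each requirement given the earlier ones.

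Let $Z_t$ be the total mass after the update at step $t$. Updates do not increase masses, and a regeneration at most doubles the total. By (2),
$$Z_t\le CN\kappa\Lambda=Cq\Lambda/\epsilon\qquad(1\le t\le6).\tag{3}$$
By (F2), any deleted particle has mass at most $C\kappa\Lambda$. The initial particles in $B_1\cup B_2$ have mass at least $c$ through step 6. Those in $B_3$ have mass at least $c\kappa/\epsilon$ through step 5. None of these particles is therefore deleted during those steps.

Consequently, after each of the updates and regenerations at steps 1 through 5, each box has mass at least $cq$ and weight at least $c\epsilon/\Lambda$. Initially $B_3$ has weight at least $\epsilon^2/2$. Thus each required arm is played with conditional probability at least $\epsilon^2/2$.

Applying (F3) to $B_1,B_2$ gives $s\ge\epsilon^3$ at any regeneration in steps 1 through 5. A new particle is then low with probability at most $\epsilon^5$. By Markov's inequality, the requirement on that generation fails with probability at most $\epsilon$. Altogether, the requirements hold with probability at least $\epsilon^C$.

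Consider the masses after the update at step 6. This update multiplies the mass of every particle that is not low by at most $\epsilon^8$. So a generation born at step $t\le5$ has total mass at most
$$Z_t(\epsilon^4+\epsilon^8)\le q\epsilon^2.$$
The masses $W_i$ of the remaining initial particles satisfy, by (1) and (2),
$$\sum_i W_i(1+u_i^2/\epsilon^2)\le Cq,\qquad\sum_iW_iv_i^2\le N\kappa^2\le q\epsilon^2.$$
Hence $cq\le Z_6\le Cq$, which gives (a) and (b).

A particle with $v>\epsilon$ has mass at most $\epsilon^{30}$ if it is initial, and at most $Z_t\epsilon^{15}/m$ if it was born at step $t$. In both cases its weight is $o(1/N)$, which gives (c). The requirements give (d). Finally, the particles that are not low have total mass at most $2Z_5\epsilon^8=o(q)$. So a regeneration occurs by (F1). ∎

### A.2 Isolating one particle

**Definition 1 (Leader).** A particle $(u_*,v_*)$ is a *leader* if its weight is at least $\omega/(2N)$,
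$$u_*+L^{-20}\le v_*\le1/L,$$
and every other particle satisfies $1/v\ge1/v_*+L^{3/2}$. Here $1/0=\infty$.

**Lemma 7.** *After a regeneration as in Lemma 6, the following has conditional probability at least $L^{-C}$: the next two actions are arm 2, and there is a leader when the second of them is chosen.*

*Proof.* The coordinates of $\mu$ are nonnegative. By (a), (b) and (F3),
$$\|\mu\|\le C\epsilon,\qquad c\epsilon\le s\le C\epsilon.\tag{4}$$
So a new particle has $u=0<v$ with probability at least $c$. Since $(1-f)/f<1/2$, there is a constant $R\ge1$ such that it has $v\in[2\kappa,R\epsilon]$ with probability at least $(1-f)/f+c$. Also, $N-m\le m(1-f)/f$.

Take $N_0$ large. By the Chebyshev and Markov inequalities, the new generation has all of the following properties with probability at least $1/2$:

- at least $N-m$ members have $v\in[2\kappa,R\epsilon]$;
- at least $cm$ members recommend arm 2;
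- at most $m\epsilon^4$ members are low;
- the average of $\|\theta\|^2$ is at most $C\epsilon^2$.

Given this, the next step is a $(2,\kappa)$-step with probability at least $c\kappa$. Suppose that it is. By (a) and (1), the update multiplies each normalized weight by at most $Cg(v/\kappa)$, and those in $B_1\cup B_2$ by at least $c$.

The low particles now have weight $1-O(\epsilon^8)$, and there are at most $2+7N\epsilon^4\le N-m$ of them. So another regeneration occurs. Both $B_1$ and $B_2$ still have weight at least $c$, and (b) holds with a new constant. The parameters $\mu',s'$ of this regeneration therefore satisfy (4), with new constants.

Before the update, by (c), no particle with $v>R\epsilon$ was heavier than a member of the new generation. The function $\ell(Y,\cdot)$ is strictly decreasing on $[2\kappa,1]$. After the update, each such particle is therefore strictly lighter than $N-m$ others. By (F2), every survivor has $v\le R\epsilon$.

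Write the particles born at this second regeneration as projections of $\mu'+s'(\xi,\zeta)$, with $\xi,\zeta$ independent standard normals. Choose a constant $R'\ge1$ with $s'R'\ge R\epsilon+\mu'_1+\epsilon$, and set
$$z=\max\{R',\Phi^{-1}(1-1/m)\}\le\sqrt{2L}.$$
Then $m\varphi(z)\ge c$. This is immediate if $z=R'$, and otherwise follows from $\varphi(z)\ge z(1-\Phi(z))$.

Let $E$ be the event that one new particle has $\xi\le0$ and $\zeta\in[z+1/L,z+2/L]$, while all the others have $\zeta\le z$. Then
$$\Pr(E)\ge\frac{m\,\varphi(z+2/L)}{2L}(1-1/m)^{m-1}\ge c/L.$$
On $E$, the distinguished particle has weight at least $\omega/(2m)$ and satisfies $u_*+\epsilon\le v_*\le C\epsilon\sqrt L$. Every other particle, old or new, has $v\le v_*-s'/L$. Hence
$$\frac1v-\frac1{v_*}\ge\frac{s'}{Lv_*^2}\ge\frac{c}{\epsilon L^2}\ge L^{3/2},$$
and the distinguished particle is a leader.

Conditionally on $E$, each of the other $m-1$ new particles still has $u=0<v$ with probability at least $c$. So the next action is arm 2 with conditional probability at least $c$. ∎

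### A.3 Stopping regeneration

**Lemma 8.** *Let $N\ge2$. Suppose that there is a leader and the current action is arm 2. With conditional probability at least $c$, the $T$ actions beginning with the current one are all arm 2.*

*Proof.* Generate the future rewards of arm 2 in advance, beginning with the current one, and let $S_n$ be their partial sums. The event that $S_n\ge n\theta_2^*/2$ for all $n$ has positive probability, because $S_n-n\theta_2^*/2$ is a random walk with positive drift. By scaling, this probability is an absolute constant. Also, $S_T\le T^2$ with probability at least $1-1/T$. Condition on rewards satisfying both events.

Consider a present particle other than the leader. If $v=0$, its weight vanishes. Otherwise let $D=1/v-1/v_*$. After $n\ge1$ plays of arm 2, its weight relative to the leader is multiplied by
$$(1+v_*D)^ne^{-S_nD}\le e^{-nD(\theta_2^*/2-v_*)}\le e^{-\delta L^{3/2}/4}.$$
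As long as the leader remains and only arm 2 is played, these particles therefore have total weight at most
$$(2N/\omega)e^{-\delta L^{3/2}/4}\le e^{-20L}.$$
The probability of drawing one of them in $T$ such steps is $o(1)$. If $m=N$, regeneration never occurs and we are done.

Otherwise, the first update causes a regeneration, which the leader survives. Each coordinate of $\mu$ is within $e^{-20L}$ of the leader's, and $s\le e^{-10L}$. With probability $1-o(1)$, all new particles are within $e^{-9L}$ of the leader in each coordinate. They then all recommend arm 2.

Since $v_*\ge L^{-20}$, the log-likelihood ratio of a new particle to the leader stays bounded in absolute value, throughout the remaining steps, by
$$C(T+T^2)L^{40}e^{-9L}=o(1).$$
Until another regeneration, each new particle thus has weight at least $(1-o(1))\omega/(2m)$. At least $2m-N>m/2$ of them are among the $m$ lightest particles. Their total weight is at least $(1-o(1))\omega/4>\eta$. So no further regeneration occurs in these $T$ steps. ∎

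*Proof of Proposition 1.* For $N\ge N_0$, apply Lemmas 6, 7 and 8 in turn.

For $N<N_0$, put $h=L^{-4}$. With probability $h^{N+1}\ge L^{-C}$, the first initial particle lies in $[0,h]\times[2h,3h]$ and all others have $v\le h$. The first particle is then a leader, and it is drawn at step 1 with probability $1/N$. Apply Lemma 8.

The regret bound follows by taking $a$ to be an arm with the smaller mean. ∎

### A.4 Static particles

*Proof of Proposition 2.* We first bound the Bayesian regret of exact TS under an arbitrary prior on $(0,1]^2$. By [9, Proposition 1], for any history-dependent upper confidence bounds $U_t(a)$, this regret equals
$$\mathbb E\sum_{t\le T}\big(U_t(A_t)-\theta_{A_t}\big)+\mathbb E\sum_{t\le T}\big(\theta_{a^*}-U_t(a^*)\big),$$
where $a^*$ is the optimal arm.

If arm $a$ has $n\ge1$ observations with average $\bar Y_n$, take $U_t(a)=\min\{1,\bar Y_n+r_n\}$, where $r_n=\sqrt{24\ln T/n}$. If $n=0$, take $U_t(a)=1$. The Chernoff bound gives
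$$\Pr\{|\bar Y_n-\theta_a|>r\}\le2e^{-nr^2/8}\qquad(0<r\le1).$$
Outside an event of probability $4T^{-2}$, we thus have $0\le U_t(a)-\theta_a\le\min\{1,2r_n\}$ throughout. Summing gives regret $O(\sqrt{T\ln T})$. This applies to PTS when the true parameter is a uniformly chosen particle $\theta'$.

Next, divide $[0,1]^2$ into $T^4$ squares of side $T^{-2}$. Given the particles, compare the law of the square containing $\theta'$ with the uniform law on squares. Their expected total variation distance is at most $\sqrt{T^4/N}\le T^{-1/2}$.

We can therefore couple $\theta'$ with $\theta^*$, keeping $\theta^*$ uniform and independent of the particles, so that the following holds with probability at least $1-3T^{-1/2}$. The two points lie in the same square, and both coordinates of $\theta^*$ are at least $T^{-1/2}$.

For such a pair, $\theta'_a/\theta^*_a=1+O(T^{-3/2})$, so the KL divergence per observation is $O(T^{-3})$. By the chain rule and Pinsker's inequality, the two laws of the history have total variation distance $O(1/T)$. The expected regrets thus differ by $O(1)$. The exceptional event contributes at most $3\sqrt T$. ∎

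## Appendix B. Proofs of Proposition 3 and Proposition 4

Use the recommended hyperparameters, so that $N-m\le m/4$. Immediately after a regeneration, the $m$ lightest particles weigh at least $0.75\omega/1.01>\eta$. The regeneration condition is also false initially. Hence a safe play changes neither the particles nor their weights. In Lemmas 9–11, time counts only risky plays, and we choose their outcomes.

Let $n$ be sufficiently large, let $N\ge e^n$, and consider at most $3n$ observations. Constants in these lemmas are absolute.

The Dvoretzky–Kiefer–Wolfowitz inequality [7] states that the empirical distribution function of $k$ independent identically distributed samples has uniform error greater than $r$ with probability at most $2e^{-2kr^2}$. By a union bound, with probability at least $1/2$ every generation has error at most $N^{-1/3}$ at birth. We work on this *sampling event*.

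On this event, the average over a generation of any unimodal function with values in $[0,1]$ is within $2e^{-n/3}$ of its expectation. These errors are smaller than every power of $1/n$, and we absorb them below.

Write $x$ for a particle, and call it a *zero* if $x=0$. Initial masses are $1/N$. A failure multiplies a mass by $1-x$, and a success multiplies it by $x$. After update $t$ and before deletion, let $Z_t$ be the total mass and $M_t=\sum_iw_ix_i^2$.

**Lemma 9.** *Suppose that all observations are failures. The first regeneration occurs at time 30. For $30\le t\le3n$, we have $c\le Z_t\le1$, and a regeneration at time $t$ has*
$$s\ge ct^{-3/2},\qquad\mu+s\le0.1.\tag{5}$$
*Every particle is born with mass between $c/N$ and $1/N$.*

*Proof.* Until the first regeneration, the $m$ lightest particles have weight $0.8^{t+1}+o(1)$. Since $0.8^{31}<0.001<0.8^{30}$, it occurs at time 30. Up to $o(1)$,
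$$Z_{30}=\frac1{31},\qquad\mu=\frac1{32},\qquad s=\frac1{32}\sqrt{\frac{31}{33}},\qquad M_{30}=\frac1{528}.$$
Each new particle has mass $\alpha=\omega Z_{30}/m=(1+o(1))/(2480N)$. At least $0.15m$ of them are zeros, and at least $0.98m$ lie in $[0,0.1]$.

By induction, for $t>30$,
$$Z_t\le\frac1{32}+N\alpha+o(1)<Z_{30},$$
so all later particles are born with mass less than $\alpha$. There is no regeneration at times 31 through 39, because the $m$ lightest particles then weigh at least $(0.98-0.25)\,0.9^9\,\omega>\eta$.

At times $t\ge40$, a particle heavier than $\alpha$ must be initial. It must also have $x<0.18$, since $0.82^{40}<1/2480$. There are at most $(0.18+o(1))N$ such particles. Every regeneration therefore retains all of them, together with at least $N/100$ zeros of mass $\alpha$. This proves $Z_t\ge c$ and the bounds on birth masses.

The initial particles in $[1/t,2/t]$ survive time 30 and have mass at least $1/(10N)>\alpha$ through time $t$. So they are present at time $t$ and have total weight at least $c/t$. For $t>30$, apply (F3) to them and the zeros to get $s^2\ge c/t^3$. The case $t=30$ was computed above.

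Finally, consider the weighted average of $x^2$ within one generation. A failure cannot increase it, because $1-x$ is decreasing. Deletion cannot increase it, because the largest members of the generation are removed first. For a generation born at time $t$, it starts at no more than $M_t+2e^{-n/3}$, since projection does not increase $x^2$. By induction $M_t\le0.002$ for $t\ge30$. Thus $\mu+s\le\sqrt{2M_t}<0.1$. ∎

Call a regeneration *blocking* if the zeros have weight at least $0.95$ just before deletion.

**Lemma 10.** *Suppose that all observations are failures. A blocking regeneration has $\mu\le s$ and is followed by no further regeneration. Every other regeneration occurs before an absolute constant time $t_*$.*

*Proof.* At a blocking regeneration, Cauchy–Schwarz gives $\mu^2\le(\mu^2+s^2)/20$. Hence $\mu\le s/\sqrt{19}$, and at least $0.4m$ new particles are zeros. Failures cannot decrease their normalized weights. At least $0.15m$ of them are always among the $m$ lightest particles, and these weigh at least $0.15\omega/1.01>\eta$. This proves the first assertion.

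We next construct constants $t_j$ such that every nonblocking regeneration at a time $t\ge t_j$ has $Z_t\le2^{-j}$. Take $t_0=1$. Given $t_j$, consider a nonblocking regeneration at time $t>t_j$. All earlier regenerations were nonblocking. So the present particles born at or after $t_j$ have total mass at most
$$N\omega2^{-j}/m\le2^{-j}/80.$$

There are at most $t_j$ earlier generations. By (5), each was drawn with density at most $Ct_j^{3/2}$ on $(0,1)$. Particles at 1 have no mass left. The nonzero members of these generations thus have total mass at most $Ct_j^{5/2}/(t-t_j)+o(1)$. Since the regeneration is nonblocking,
$$\frac{Z_t}{20}\le\frac{2^{-j}}{80}+\frac{Ct_j^{5/2}}{t-t_j}+o(1).$$
This gives $Z_t\le2^{-j-1}$ for all $t$ beyond a constant $t_{j+1}$. Because $Z_t\ge c$, a bounded number of these induction steps proves the second assertion. ∎

**Lemma 11.** *There is an adaptive rule for choosing at most $3n$ observations with the following property. On the sampling event, its last observation causes a regeneration at which $\mu^2+s^2\le C/n^2$ and all existing particles in $[1/2,1]$ are deleted.*

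*Proof.* Let $R\ge1$ be a constant chosen below. Supply failures until one of the following occurs.

- **(A)** A regeneration has $s\le R/n$. In this case stop.
- **(B)** There have been $n$ consecutive failures without regeneration. In this case supply one success and stop.

By Lemma 10, the rule uses at most $t_*+2n+1\le3n$ observations.

In case (A), (5) shows that the stopping time is at least $c(n/R)^{2/3}$. The regeneration is therefore blocking, and $\mu^2+s^2\le2R^2/n^2$. The preceding generation was born before $t_*$.

In case (B), let $\mu_0,s_0$ be the parameters of the latest generation born before the success. Then $s_0>R/n$. Also $\mu_0\le Cs_0$, by Lemma 10 if that regeneration was blocking and by (5) otherwise.

There are boundedly many generations, each drawn with density at most $C/s_0$ on $(0,1)$. After the success, particles at 0 or 1 have no mass, and a particle at $x$ has mass at most $xe^{-nx}/N$. The latest generation is intact, has seen exactly $n$ failures, and was drawn with density at least $c/s_0$ on $(0,1/n]$. So the total mass is at least
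$$\frac c{s_0}\int_0^{1/n}x(1-x)^n\,dx\ge\frac c{s_0n^2}.$$
It follows that, for any fixed $R'\ge1$,
$$\sum_iw_ix_i^2\le Cn^2\int_0^\infty x^3e^{-nx}\,dx\le\frac C{n^2},$$
$$w\{x>R'/n\}\le C(1+R')e^{-R'},\qquad\#\{i:0<x_i\le R'/n\}\le CNR'/R.$$
These constants do not depend on $R$ or $R'$. Choose $R'$ so that the weight bound is at most $\eta$. Then choose $R$ so that the count is at most $N/10$. By (F1), the success causes a regeneration.

It remains to check the deletion claim in both cases. Let $G$ be the last generation born before the terminal regeneration, with parameters $\mu_0,s_0$. It has seen $k\ge\sqrt n$ failures, and every other present particle has seen at least as many. So a particle in $[1/2,1]$ has mass at most $2^{-k}/N$.

Since $\Phi(1)-\Phi(0.1)>0.3$, more than $m/4\ge N-m$ members of $G$ lie in
$$[\mu_0+s_0/10,\ \mu_0+s_0]\subset[cn^{-3/2},\ 0.1].$$
Each has mass at least $cn^{-3/2}0.9^k/N>2^{-k}/N$. Now apply (F2). ∎

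*Proof of Proposition 3.* Put $P=\min\{N,T\}$ and $n=\lceil C_1\sqrt{\ln P}\rceil$, where $C_1$ is a large absolute constant. First suppose that $P$ exceeds a sufficiently large constant $P_0$. Then $N\ge e^n$ and $3n\le T/2$.

At the terminal regeneration of Lemma 11, a new particle lies in $[1/2,1]$ with probability at most $e^{-cn^2}\le P^{-2}$. By Markov's inequality, with conditional probability at least $1/2$ the fraction of new particles there is less than $1/(2P)$. If $P=N$, this means that there are none. If $P=T$, their weight is at most $1/(2T)$. So the rule reaches a state with $w([1/2,1])\le1/(2T)$ with probability at least $1/4$.

Generate the risky rewards and the randomness used to create particles in advance. Given the latter, the rule specifies a binary string of length at most $3n$. The actual risky rewards begin with this string with probability at least $(1-\theta^*)^{3n}$.

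If the algorithm reaches the resulting state, it makes no further risky play in $T$ steps with probability at least $1/2$. If it does not reach that state by time $T$, it has made fewer than $3n$ risky plays. Therefore
$$\mathbb E\,\mathrm{Reg}_T\ge\frac18(1-\theta^*)^{3n}\cdot\frac{\Delta T}2,$$
which is the claimed bound.

If $N\le P_0$, all initial particles are below $1/2$ with probability at least $2^{-P_0}$, and then every play is safe. If $T\le P_0$, it suffices that the first play is safe with probability $1/2$. ∎

*Proof of Proposition 4.* Let $I$ be the middle third of $[1/2,\theta^*]$, and let $k$ be the number of particles in $I$. By the Chernoff bound, $k\ge N\Delta/6$ except with probability $e^{-N\Delta/24}$. Fix particles satisfying this bound.

Let $\mathcal L_n(x)$ be the likelihood of the first $n$ risky rewards. For $x\le1/2$ and $y\in I$,
$$\mathbb E\frac{\mathcal L_n(x)}{\mathcal L_n(y)}=\left(1-\frac{(y-x)(\theta^*-y)}{y(1-y)}\right)^n\le\left(1-\frac{4\Delta^2}9\right)^n.$$
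Let $p_n$ be the weight of $(1/2,1]$ after these rewards. As in [1, 5], the conditional expected number of safe plays before the next risky play is $(1-p_n)/p_n$. By the arithmetic–harmonic mean inequality,
$$\frac{1-p_n}{p_n}\le\frac1{k^2}\sum_{i:x_i\le1/2}\ \sum_{j:x_j\in I}\frac{\mathcal L_n(x_i)}{\mathcal L_n(x_j)}.$$
Taking expectations and summing over $n\ge0$ bounds the expected number of safe plays by
$$\frac Nk\cdot\frac9{4\Delta^2}\le14\Delta^{-3}.$$
Each safe play costs $\Delta$. On the exceptional event, the regret is at most $\Delta T$. ∎

## Appendix C. Proof of Proposition 5

Every risky play succeeds. Give each initial particle mass one, so that a risky play multiplies its mass by $p(x)$. The particles $\pm1/2$ keep mass one.

For PTS, a particle recommending the safe arm has $p(x)\le1/2$. After $n$ risky plays, the odds of a safe play are therefore at most $(N/2)2^{-n}$. The expected number of safe plays is at most $N$, and each costs $1/2$.

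For RPTS, safe plays leave the state unchanged, as in Appendix B. By induction, the total mass $Z$ is at most $N$, and each new particle has mass $\omega Z/m\le1/80$. Almost surely, every particle other than the original pair has $p(x)<1$. So the pair is never deleted, the risky arm is played infinitely often, and the mass of each other fixed particle tends to zero. By (F1), there are infinitely many regenerations.

Outside the pair, the particles born before any fixed time $t_0$ have total mass tending to zero. Those born later have total mass at most $\sup_{t\ge t_0}Z_t/80$. Consequently,
$$\limsup Z_t\le2+\tfrac1{80}\limsup Z_t,$$
and all but finitely many regenerations have $Z\le2.1$.

Call the steps from just after one regeneration through the next a *cycle*. Consider a cycle that begins with $Z\le2.1$, and condition on the past before its new particles are drawn. By (F3), $1/2.1\le s\le1$. Also $|\mu|\le1$. Thus a new particle has density at most one on $(-1,1)$ and lies in $(-1/4,1/4)$ with probability at least $c$. Particles in this interval recommend the safe arm. The first action of the cycle is therefore safe with probability at least an absolute constant.

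After $k$ risky plays in the cycle, its $m$ new particles have total weight at most
$$\frac{0.0105}m\sum_{i\text{ new}}p(x_i)^k.$$
For the cycle to continue, this must exceed $\eta$. That requires at least $j=\lceil0.04m\rceil\ge4$ new particles with $p(x_i)^k>0.05$. Each has this property independently, with probability $q_k\le C/\sqrt k$. Counting sets of four such particles gives
$$\Pr\{\text{the cycle has more than }k\text{ risky plays}\}\le\frac{\binom m4q_k^4}{\binom j4}\le\frac C{k^2}.$$

The number of risky plays in such a cycle thus has conditional mean and conditional $3/2$-moment bounded by absolute constants. By the strong law for martingale differences, almost surely, for all large $J$, the first $J$ cycles contain at most $CJ$ risky plays and at least $cJ$ safe plays. At any time in cycle $J+1$, there have then been at least $cJ$ safe plays and at most $C(J+1)+O(1)$ risky plays. The lower limiting fraction of safe plays is therefore at least an absolute positive constant, and each costs $1/2$. ∎
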